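# Stable Universal Networks with Sign, Basis and Permutation Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that process the eigenvectors of a graph should respect both the choice of eigenvectors and the ordering of the nodes. Lim, Robinson, Jegelka and Maron characterized sign equivariant polynomials, but left open universality under node permutations and the treatment of repeated eigenvalues. A recent canonicalization is universal on simple spectra at polynomial cost, but it is discontinuous. We show that universality, continuity and polynomial cost can hold together. We characterize the continuous sign and permutation equivariant functions exactly, using fixed features computed by ReLU networks of polynomial size. The features are bi-Lipschitz on orbits, with polynomial distortion. We then treat eigenspaces of dimension at most $m$, with $n^{2m}\,\mathrm{poly}(n)$ operations on $n$ nodes and distortion polynomial in $n$ alone. In particular, weighted graphs whose eigenvalue clusters have bounded size admit a complete, stable, polynomial-time representation.

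## 1 Introduction

Eigenvectors are a common input to graph learning models, and they carry two kinds of ambiguity. An eigensolver returns an arbitrary sign for each eigenvector, or an arbitrary basis for each eigenspace. The order of the nodes is also arbitrary.

Lim et al. (2023b, Theorem 1) showed that every sign equivariant polynomial is assembled from equivariant linear maps and sign invariant polynomials, and derived universal networks from this. Their theorem does not cover node permutations or changes of basis, and they list both as open directions. Hordan et al. (2025) later found that a broad class of spectral networks cannot separate all eigendecompositions with simple spectrum. Hordan, Dym and Seppelt (2026) proved that no level of the Weisfeiler–Leman hierarchy separates all simple-spectrum multigraphs. They also gave a complete canonicalization, PRiSM, which is the strongest positive result we know of. It is discontinuous, and it is heuristic for repeated eigenvalues. Their Remark 3 describes a trade-off between continuity and completeness.

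The goal of this paper is to remove that trade-off. Our first contribution is an exact characterization of the continuous sign and permutation equivariant functions (Theorem 1). It holds at every input, its features have polynomial cost, and it preserves Lipschitz constants up to a polynomial factor. The idea is to round the input at every scale, canonicalize each rounded object, and record the total length of the scales at which each canonical form occurs.

Our second contribution is the extension to basis equivariance (Theorem 2). Here rounding destroys the low rank that makes canonicalization tractable. We introduce a two-scale rounding that retains a combinatorial substitute for low rank.

### 1.1 Background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The input is $V\in\mathbb R^{n\times k}$, with one row per node and one column per eigenvector.

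**Sign and basis equivariance.** Split $V=[V_1,\dots,V_r]$ into blocks $V_a\in\mathbb R^{n\times m_a}$, one per eigenspace. A function $f:\mathbb R^{n\times k}\to\mathbb R^{n\times k}$ is *basis equivariant* if $f(VQ)=f(V)Q$ for all block diagonal $Q\in O(m_1)\times\dots\times O(m_r)$. When all $m_a=1$, this is *sign equivariance*. We write $f(V)_a$ for block $a$ of the output.

**Permutation equivariance** means $f(PV)=Pf(V)$ for all permutation matrices $P$.

**Canonical forms and distortion.** A *canonical form* for a group action is a map that is constant on orbits and sends each object into its own orbit. For a compact group $G$ of orthogonal maps, the *orbit distance* is $d(x,y)=\min_{g\in G}\|x-gy\|$. A map $\Phi$ *embeds the orbits with distortion $\kappa$* if
$$d(x,y)\le\|\Phi(x)-\Phi(y)\|\le\kappa\, d(x,y)\qquad\text{for all }x,y.$$
Such a map is invariant and Lipschitz. It is also *complete*, meaning that it separates all orbits.

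## 2 Applications of Joint Equivariance

We describe two tasks in which eigenvector symmetries and permutations must be handled together.

### 2.1 Node Representations

To update positional encodings, Lim et al. (2023b) compose layers of the form
$$X\longmapsto\Big(f^{(1)}(X_i)+f^{(2)}\big(\textstyle\sum_{j\ne i}X_j\big)\Big)_{i\in[n]},\tag{1}$$
where $X_i\in\mathbb R^{d\times k}$ is the feature of node $i$ and $f^{(1)},f^{(2)}$ are sign equivariant. They ask whether these networks are universal. An elementary example, in the spirit of those of Hordan et al. (2025), shows that they are not.

**Proposition 1.** *Let $k\ge2$ and $n\ge2k+2$. There are an orthonormal $V$, a sign and permutation equivariant polynomial $p$, and an entry at which $p(V)$ is nonzero while every composition of layers (1) outputs zero.*

The proof is in Appendix A. The networks of Section 3 have no such limitation.

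### 2.2 Complete and Stable Graph Representations

A weighted graph is a symmetric matrix $A$, considered up to $A\mapsto PAP^\top$. Any bounded family of such matrices can be shifted and scaled to have spectra in $[0,1]$. For eigenvalues $\lambda_1\le\dots\le\lambda_n$, put
$$m_\gamma(A)=\max_a\#\{b:|\lambda_b-\lambda_a|<\gamma\}.$$

In Propositions 2 and 5 and Theorem 2, an *operation* is a bit operation, a real arithmetic operation, square root or comparison, or a symmetric eigendecomposition of order $n$.

**Proposition 2.** *For every $n$ and $\gamma\in(0,1]$, an explicit map embeds the orbits of all symmetric $n\times n$ matrices with spectrum in $[0,1]$ into $\mathbb R^{\mathrm{poly}(n)}$ with distortion $O(n^{16}/\gamma)$. Its value at $A$ is computed in $n^{2m_\gamma(A)}\mathrm{poly}(n)$ operations.*

The universality theorem of Hordan et al. (2026) assumes bounded weights and a gap between all eigenvalues, which is the case $m_\gamma=1$. Proposition 2 adds stability in that case. It also allows eigenvalues to collide. The proof is in Appendix E.

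## 3 Jointly Equivariant Functions and Networks

Classical invariant theory already provides finitely many complete features. The difficulty is to compute such features efficiently and stably. Table 1 summarizes the results.

**Table 1.** Cost refers to enforcing the symmetry, and excludes the size of the learned networks.

| Method | Symmetries | Universal | Continuous | Polynomial cost |
|---|---|---|---|---|
| Lim et al. (2023b), Proposition 3 | signs only | yes | yes | yes |
| Layers (1) | signs, permutations | no | yes | yes |
| Averaging over all signs | signs, permutations | yes | yes | no |
| PRiSM | signs, permutations | yes | no | yes |
| **Theorem 1** | signs, permutations | yes | yes | yes |
| **Theorem 2** | bases, permutations | yes | yes | for bounded multiplicity |

### 3.1 Sign and Permutation Equivariant Polynomials

Without permutations, every sign equivariant polynomial is a combination of $n^2k$ fixed linear maps with invariant coefficients. With permutations, no short list of this kind exists.

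**Proposition 3.** *Let $p_1,\dots,p_s$ be sign and permutation equivariant polynomials. Suppose every such polynomial equals $\sum_jq_jp_j$ for scalar polynomials $q_j$ invariant to signs and permutations. Then $s\ge\binom{k+\lfloor (n-1)/2\rfloor}{k}$. In particular, $s\ge2^k$ when $n>2k$.*

See Appendix A for the proof. We therefore turn to piecewise linear features.

### 3.2 Stable Features from Canonical Forms

Fix integers $s,\ell$ and a finite alphabet. A *path* is a step function $t\mapsto z_t$ from $(0,\infty)$ to strings of length $\ell$. We require that it equal a final value $z_\infty$ for all large $t$, and that it take at most $s$ other values.

Let $q$ be the least prime that is at least $4s\ell$ and at least the alphabet size. Following DeVore (2007), read a string $z$ as the coefficients of a polynomial over $\mathbb F_q$, and let $c(z)\in\{0,1\}^{q^2}$ be the indicator of its graph. The *sketch* of a path is
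$$\mathrm{sk}(z_\bullet)=2\sqrt{s/q}\int_{\{t:\,z_t\ne z_\infty\}}c(z_t)\,dt .$$

**Lemma 1.** *Let $z_\bullet,z'_\bullet$ be paths with the same final value, and let $\Delta=\|\mathrm{sk}(z_\bullet)-\mathrm{sk}(z'_\bullet)\|$.*

*(a) $\Delta\le4\sqrt s\cdot\mathrm{meas}\{t:z_t\ne z'_t\}$.*

*(b) For every $T>\Delta$ there are $t\in(0,T]$ and $t'>0$ with $z_t=z'_{t'}$.*

The proof is in Appendix B. Now let $G$ be any group of signed permutation matrices acting on $\mathbb R^N$. For $x\in\mathbb R^N$, let $\alpha(x)=(\alpha_1,\dots,\alpha_N)$ list the numbers $|x_e|$ in increasing order. Put $\alpha_0=0$ and $\delta_j=\alpha_j-\alpha_{j-1}$. We round $x$ at scale $t$ by counting the large gaps below each entry:
$$Z_t(x)_e=\operatorname{sign}(x_e)\cdot\#\{j:\delta_j>t,\ \alpha_j\le|x_e|\}.$$
Let $\mathrm{can}$ be a canonical form for $G$ on $\{-3N-1,\dots,3N+1\}^N$. For a *mark* $E\in\{0,\pm1\}^N$, define, with $s=\ell=N$,
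$$\Phi(x,E)=\Big(2\alpha(x),\ \ 4N^{3/2}\,\mathrm{sk}\big(t\mapsto\mathrm{can}(3Z_t(x)+E)\big)\Big)\in\mathbb R^{O(N^4)}.\tag{2}$$

**Proposition 4.** *We have $\Phi(gx,gE)=\Phi(x,E)$ for all $g\in G$. For each mark $E$, the map $\Phi(\cdot,E)$ embeds the orbits of the stabilizer $G_E$ with distortion $66N^{5/2}$. If $\mathrm{can}$ has a Boolean circuit of size $S$, then $\Phi(\cdot,E)$ is computed exactly on $\mathbb R^N$ by a ReLU network of size $O(NS)+\mathrm{poly}(N)$.*

Taking $E=0$ gives a complete $G$-invariant. Nonzero marks single out an output coordinate.

### 3.3 Sign Equivariance and Permutation Equivariance

Take $N=nk$ and $G=S_n\times\{\pm1\}^k$. Let $E_{ib}$ be the matrix with a one in entry $(i,b)$ and zeros elsewhere.

**Theorem 1.** *The canonical form can be chosen so that each map $\Phi(\cdot,\pm E_{ib})$ is a ReLU network of size $\mathrm{poly}(nk)$. A function $f:\mathbb R^{n\times k}\to\mathbb R^{n\times k}$ is continuous, sign equivariant and permutation equivariant if and only if it can be written*
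$$f(V)_{ib}=\rho_b\big(\Phi(V,E_{ib})\big)-\rho_b\big(\Phi(V,-E_{ib})\big)\tag{3}$$
*for continuous real-valued functions $\rho_1,\dots,\rho_k$.*

*If $f$ is $\Lambda$-Lipschitz, the $\rho_b$ can be chosen $\Lambda/2$-Lipschitz. Conversely, if the $\rho_b$ are $\Lambda/2$-Lipschitz, then $f$ is $66(nk)^3\Lambda$-Lipschitz.*

The functions $\rho_b$ obey no symmetry constraint, so they can be modeled by ordinary MLPs. Proposition 4 and Theorem 1 are proved in Appendix C.

### 3.4 Basis Equivariance and Permutation Equivariance

Put $R(X)=(XX^\top)^{1/2}$. The matrix $R(V_a)$ is basis invariant, positive semidefinite and of rank at most $m_a$. It remains to handle permutations acting on a tuple of such matrices by simultaneous conjugation.

**Proposition 5.** *An explicit map $\Psi$ embeds the $S_n$-orbits of $r$-tuples of positive semidefinite $n\times n$ matrices into $\mathbb R^{O(n^{10}r^4)}$ with distortion $10^3n^{11}r^2$. On tuples whose matrices have rank at most $m$, it is computed in $n^{2m}\mathrm{poly}(n,r)$ operations.*

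Define node-pair features
$$\Psi_{ij}(V)=\Psi\big(R(V_1),\dots,R(V_r),e_ie_i^\top,e_je_j^\top\big),$$
and consider functions of the form
$$f(V)_a=W_a(V)\,V_a,\qquad W_a(V)_{ij}=\rho_a\big(\Psi_{ij}(V)\big),\tag{4}$$
with $\rho_1,\dots,\rho_r$ continuous and real-valued.

**Theorem 2.** *Let $m=\max_am_a$. The features $\Psi_{ij}$ are computed in $n^{2m}\mathrm{poly}(n,r)$ operations, and the following hold.*

*(a) Every function (4) is continuous, basis equivariant and permutation equivariant.*

*(b) A polynomial $\mathbb R^{n\times k}\to\mathbb R^{n\times k}$ is basis and permutation equivariant if and only if it has the form (4).*

*(c) A function on $\{V:V^\top V=I\}$ is continuous, basis equivariant and permutation equivariant if and only if it has the form (4). If it is $\Lambda$-Lipschitz, the $\rho_a$ can be chosen $2\sqrt m\,\Lambda$-Lipschitz.*

Both statements are proved in Appendix D. The characterizations give universal architectures (Appendix E).

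**Proposition 6.** *With ReLU MLPs as the functions $\rho$, the networks (3) and (4) are continuous and exactly equivariant. On any compact subset of $\mathbb R^{n\times k}$, they uniformly approximate every continuous function with the respective equivariances.*

## 4 Related Work

**Eigenvector Networks.** Lim et al. (2023a) introduced sign and basis invariant networks. The closest works to ours are Lim et al. (2023b) and Hordan et al. (2025, 2026), discussed above. Huang et al. (2024) obtain stable encodings by softly partitioning the spectrum, and we borrow this idea for Proposition 2. For one block, the polynomial identity behind (4) appears in Villar et al. (2021). Reducing equivariant functions to invariants of a stabilizer is standard (Sannai et al., 2019).

**Stable Invariants.** Dym, Lawrence and Siegel (2024) show that continuous canonicalization is impossible for many groups, and propose weighted frames. There is no conflict with our results, since our features do not select a point of the input's orbit. Dym and Gortler (2022) reduce the number of separating invariants, given a separating family. Max filtering (Cahill et al., 2022) yields bi-Lipschitz invariants for finite groups, but requires optimizing over the group. Its general distortion bound grows as $|G|^{5/2}$ up to a logarithmic factor; see Blum-Smith et al. (2025). Sverdlov et al. (2025) construct bi-Lipschitz models for point clouds with a single orthogonal block, in the plane and under further assumptions in higher dimensions.

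**Canonical Forms and Multiscale Features.** Babai, Grigoryev and Mount (1982) gave polynomial-time isomorphism tests for bounded eigenvalue multiplicity. Lemma 3 below adapts their orbit counting and the subgroup-tower approach to canonical labeling (Furst et al., 1980; Babai and Luks, 1983). What we add is a hypothesis for these arguments that survives rounding. Integrating a discrete function over thresholds is the idea of the Lovász extension (Lovász, 1983), and multiscale histograms appear in Indyk and Thaper (2003). Lemma 4 parallels the stability of single-linkage clustering (Carlsson and Mémoli, 2010).

## 5 Conclusion

We characterized the functions that respect eigenvector symmetries and node permutations together. For signs, and for eigenspaces of bounded dimension, the resulting features are complete, stable and computable in polynomial time.

**Limitations and Future Work.** Our results are theoretical. The polynomial exponents are large and unoptimized, and we report no experiments. We bound the cost of the features, not the size of the MLP needed for a given target. The features of Theorem 2 use matrix square roots and are not ReLU networks. Their cost is exponential in the multiplicity. Making it polynomial for all multiplicities would give a polynomial-time graph isomorphism test in the same model of computation.

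## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
- L. Babai, D. Grigoryev and D. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. *STOC*, 1982.
- L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- R. Balan and C. Dock. Lipschitz analysis of generalized phase retrievable matrix frames. *SIAM J. Matrix Anal. Appl.*, 2022.
- B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
- J. Cahill, J. Iverson, D. Mixon and D. Packer. Group-invariant max filtering. arXiv preprint, 2022.
- G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 2010.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- N. Dym and S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
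- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.
- S. Hordan, M. Bechler-Speicher, G. Lifshitz and N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025.
- S. Hordan, N. Dym and T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- Y. Huang et al. On the stability of expressive positional encodings for graphs. *ICLR*, 2024.
- P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023a.
- D. Lim, J. Robinson, S. Jegelka and H. Maron. Expressive sign equivariant networks for spectral geometric learning. *NeurIPS*, 2023b.
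- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- A. Sannai, Y. Takai and M. Cordonnier. Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv preprint, 2019.
- Y. Sverdlov et al. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.
- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## A Limits of Earlier Approaches

### A.1 Proof of Proposition 1

In the first two columns, take six rows $\pm(1,0)$, $\pm(1,2)$, $\pm(2,-1)$. Give each further column the entries $1,-1$ on two new rows of its own. Set all other entries to zero and normalize the columns. The resulting $V$ is orthonormal, and $PV=-V$ for some permutation $P$.

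By equivariance, every hidden feature satisfies $PX=-X$, so $\sum_jX_j=0$. On this input, each layer therefore acts node by node as $x\mapsto f^{(1)}(x)+f^{(2)}(-x)$. A sign equivariant map sends a zero column to a zero column. Hence the output vanishes in column 2 at the row coming from $(1,0)$.

Let $p(V)_{i2}=V_{i1}\sum_jV_{j1}^3V_{j2}$, with the other columns zero. This polynomial is equivariant. Before normalization the sum is $-12$, so $p(V)$ is nonzero at that entry. ∎

### A.2 Proof of Proposition 3

Let $\zeta$ be a primitive $n$th root of unity, and set $U_{ib}=\zeta^iy_b$ for indeterminates $y_1,\dots,y_k$. A cyclic shift of the rows multiplies $U$ by $\zeta$. Thus every homogeneous invariant of degree strictly between $0$ and $n$ vanishes at $U$.

Sign equivariant polynomials have no constant term. So if $p=\sum_jq_jp_j$, then $p(U)$ and $\sum_jq_j(0)p_j(U)$ agree in all degrees up to $n$. The truncations of all the $p(U)$ to these degrees therefore span a space of dimension at most $s$.

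For $d\in\mathbb Z_{\ge0}^k$ with $2\sum_cd_c<n$, take $p(V)_{ib}=V_{ib}\prod_cV_{ic}^{2d_c}$. Then $p(U)_{n1}=y_1\prod_cy_c^{2d_c}$. These monomials are linearly independent and have degree at most $n$. Counting them gives the bound. ∎

## B Sketches, Factorization and Canonical Forms

### B.1 Proof of Lemma 1

Each vector $2\sqrt{s/q}\,c(z)$ has norm $2\sqrt s$, which gives (a).

For $z\ne z_\infty$, let $w_z=\mathrm{meas}\{t:z_t=z\}-\mathrm{meas}\{t:z'_t=z\}$. At most $2s$ of these numbers are nonzero. Distinct polynomials of degree below $\ell$ agree at fewer than $\ell$ points, so
$$\Big\|\sum_zw_zc(z)\Big\|^2\ge q\|w\|^2-\ell\|w\|_1^2\ge\Big(\frac q{2s}-\ell\Big)\|w\|_1^2\ge\frac q{4s}\|w\|_1^2 .$$
Thus $\Delta\ge\|w\|_1$. Suppose no value $z_t$ with $t\le T$ occurs on the second path. Then none of these values is $z_\infty$, and together they contribute at least $T$ to $\|w\|_1$. This contradicts $T>\Delta$ and proves (b). ∎

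### B.2 Factorization

**Lemma 2.** *Let a compact group act orthogonally on a closed invariant subset $\mathcal X$ of a Euclidean space. Let $F:\mathcal X\to\mathbb R^D$ be continuous and invariant, with $\|F(x)-F(y)\|\ge d(x,y)$. Then every continuous invariant $u:\mathcal X\to\mathbb R$ equals $\rho\circ F$ for a continuous $\rho:\mathbb R^D\to\mathbb R$. If $u$ is $\Lambda$-Lipschitz, $\rho$ can be chosen $\Lambda$-Lipschitz.*

*Proof.* The orbit space is a complete metric space. On it, $F$ induces a continuous injection with a 1-Lipschitz inverse, so $F(\mathcal X)$ is closed. The rule $F(x)\mapsto u(x)$ is well defined and continuous, and it is $\Lambda$-Lipschitz if $u$ is. Extend it to $\mathbb R^D$ by the Tietze or McShane extension theorem. ∎

### B.3 Canonical Forms for Multisets of Words

A permutation group on $\Sigma$ has *height at most $m$* if every $S\subseteq\Sigma$ contains a set $J$ with $|J|\le m$ such that each group element fixing $J$ pointwise also fixes $S$ pointwise. Such a group has order at most $|\Sigma|^m$.

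**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_r$ be ordered alphabets of size at most $c$. Let $H_a$ be a permutation group on $\Sigma_a$ of height at most $m$, given by a list of its elements. Let $H=\prod_aH_a$ act letterwise on $\prod_a\Sigma_a$. Then a canonical form for multisets of $n$ words is computable in time $(nc)^m\mathrm{poly}(n,c,r)$. The algorithm does not use $m$, and its output does not depend on how the groups are listed.*

*Proof.* **Orbit bound.** Let $K\le H$, and let $O$ be a $K$-orbit of prefixes of some fixed length. We claim that $K$ induces at most $|O|^m$ permutations of $O$.

Let $O_j$ be the set of length-$j$ prefixes of members of $O$, and let $K_j$ be its pointwise stabilizer in $K$, so that $K_0=K$. By transitivity, each member of $O_{j-1}$ has exactly $b_j=|O_j|/|O_{j-1}|$ extensions in $O_j$. Let $S$ be the set of last letters in $O_j$, and take $J\subseteq S$ as in the definition of height. For each letter of $J$, choose one member of $O_j$ ending in it.

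Under $K_{j-1}$, each chosen word has at most $b_j$ images. An element of $K_{j-1}$ that fixes all the chosen words fixes $S$ pointwise, and so lies in $K_j$. Hence $[K_{j-1}:K_j]\le b_j^m$. Multiplying over $j$ proves the claim.

**Refinement.** Given a multiset $\mathcal W$, we maintain a group $K\le H$ and a $K$-orbit $\mathcal C$ of multisets. They are stored as generators and one representative. Initially $K=H$ and $\mathcal C=H\mathcal W$.

Let $\phi$ be a $K$-equivariant map on $\mathcal C$. To *refine by $\phi$*, find the lexicographically least value $v$ of $\phi$. Replace $K$ by the stabilizer of $v$, and replace $\mathcal C$ by $\phi^{-1}(v)$, which is a single orbit of that stabilizer. The new pair depends only on the old pair and on $\phi$.

For the maps $\phi$ used below, a refinement takes time $|\phi(\mathcal C)|\cdot\mathrm{poly}(n,c,r)$. Indeed, breadth-first search lists the orbit $\phi(\mathcal C)$ together with a transversal, and Schreier's lemma gives generators of the stabilizer. Membership in a permutation group given by generators is decidable in polynomial time (Furst et al., 1980). We can therefore discard each generator that lies in the group generated so far, keeping at most $\log_2|H|$ of them.

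**Algorithm.** Run stages $a=1,\dots,r$. At the start of stage $a$, all members of $\mathcal C$ have the same multiset of length-$(a-1)$ prefixes. List the $K$-orbits $O$ on these prefixes in order of their least elements. For each $O$ in turn, refine by the map $\phi_O$ that returns the multiset of length-$a$ prefixes extending a member of $O$.

A value of $\phi_O$ is a multiset on $O\times\Sigma_a$. By the orbit bound, $K$ and its subgroups induce at most $n^mc^m$ permutations of this set. So $|\phi_O(\mathcal C)|\le(nc)^m$.

After stage $a$, all members of $\mathcal C$ have the same multiset of length-$a$ prefixes. After at most $nr$ refinements, $\mathcal C$ has one member. It lies in $H\mathcal W$ and depends only on $H$ and $H\mathcal W$. ∎

## C Characterization of Sign and Permutation Equivariant Functions

Throughout, we use that sorting is 1-Lipschitz in every $\ell_p$ norm.

### C.1 Proof of Proposition 4

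Since $\alpha(gx)=\alpha(x)$ and $Z_t(gx)=gZ_t(x)$, we have $\Phi(gx,gE)=\Phi(x,E)$. As $t$ varies, $Z_t(x)$ takes at most $N$ nonzero values and is eventually zero. The path in (2) equals its final value $\mathrm{can}(E)$ exactly when $Z_t(x)=0$. We write
$$Z_t(x)_e=\sum_j(\beta^+_{ej}-\beta^-_{ej}),\qquad\beta^\pm_{ej}=\mathbf 1[\delta_j>t\text{ and }\pm x_e\ge\alpha_j].$$

**Upper bound.** Let $\epsilon=\|x-y\|_\infty$. Suppose that $t>2\epsilon$, and that the indices $j$ with $\delta_j>t$ are the same for $x$ and $y$. For such an index, $\pm x_e\ge\alpha_j(x)$ implies
$$\pm y_e\ge\alpha_j(y)-2\epsilon>\alpha_{j-1}(y),$$
and hence $\pm y_e\ge\alpha_j(y)$. The converse holds by symmetry, so $Z_t(x)=Z_t(y)$.

The remaining $t$ have measure at most
$$2\epsilon+\sum_j|\delta_j(x)-\delta_j(y)|\le4\|x-y\|_1\le4\sqrt N\|x-y\|.$$
By Lemma 1(a), the sketches differ by at most $16N\|x-y\|$. So $\Phi(\cdot,E)$ is $(2+64N^{5/2})$-Lipschitz. Invariance under $G_E$ turns this into the bound in the orbit distance.

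**Lower bound.** Let $\Delta$ be the distance between the two sketches, and let $T>\Delta$. Lemma 1(b) gives $t\le T$, $t'>0$ and $g\in G$ with
$$3Z_t(x)+E=3Z_{t'}(gy)+gE.$$
Reducing modulo 3 shows that $gE=E$. Replacing $y$ by $gy$, we may assume that $Z_t(x)=Z_{t'}(y)=:Z$.

Each level set $\{e:|Z_e|=l\}$ occupies the same positions in the sorted lists $\alpha(x)$ and $\alpha(y)$. Choose a bijection $\pi$ with $|y_e|=\alpha_{\pi(e)}(y)$. Then $\alpha_{\pi(e)}(x)=|x_{e'}|$ for some $e'$ on the same level as $e$. There are two cases.

- If $Z_e\ne0$, then $x_e$ and $y_e$ have the same sign, and $|x_e|$ and $|x_{e'}|$ differ by at most $Nt$.
- If $Z_e=0$, then $|x_e|\le Nt$ and $|x_{e'}|\le Nt$.

In both cases, $|x_e-y_e|\le|\alpha_{\pi(e)}(x)-\alpha_{\pi(e)}(y)|+2Nt$. Taking norms and letting $T$ decrease to $\Delta$ gives
$$\min_{g\in G_E}\|x-gy\|\le\|\alpha(x)-\alpha(y)\|+2N^{3/2}\Delta .$$
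Each term on the right is at most half of $\|\Phi(x,E)-\Phi(y,E)\|$.

**ReLU network.** Absolute values, minima, maxima and sorting have ReLU networks of polynomial size. Compute $\alpha$ and the gaps $\delta_j$, and sort the gaps as $\theta_1\ge\dots\ge\theta_N$. Put $\theta_{N+1}=0$ and $w_l=\theta_l-\theta_{l+1}$.

If $w_l>0$, the bits $\beta^\pm_{ej}$ are constant for $t\in(\theta_{l+1},\theta_l)$, and there
$$w_l\beta^\pm_{ej}=\max\big(0,\ \min(w_l,\ \delta_j-\theta_{l+1},\ \pm x_e-\alpha_{j-1})\big).\tag{5}$$
Indeed, if the bit is one, then $\pm x_e-\alpha_{j-1}\ge\delta_j\ge\theta_l$, so the minimum is $w_l$. If the bit is zero, then $\delta_j\le\theta_{l+1}$ or $\pm x_e\le\alpha_{j-1}$, so the right side vanishes.

The map from these bits to $c(\mathrm{can}(3Z_t+E))$ has a circuit of AND and NOT gates of size $O(S)+\mathrm{poly}(N)$. For each $l$, run a copy of this circuit on the values $\{0,w_l\}$, with inputs given by (5). Use $\min$ for AND, $u\mapsto w_l-u$ for NOT, and $w_l$ for the constant one. The output is $w_l$ times the Boolean output. If $w_l=0$, every wire is zero. Summing over $l$ gives exactly the integral in the sketch. ∎

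### C.2 Proof of Theorem 1

An integer matrix up to row order is a multiset of words, and negation on $\{-3N-1,\dots,3N+1\}$ generates a group of height at most one. Lemma 3, followed by sorting the rows, gives a polynomial-time canonical form for $G$. It has Boolean circuits of polynomial size, so Proposition 4 gives the networks.

Suppose $f$ has the form (3). It is continuous. The marks $\pm E_{ib}$, for $i\in[n]$, form one $G$-orbit, and for every $E$ in this orbit,
$$\langle f(V),E\rangle=\rho_b(\Phi(V,E))-\rho_b(\Phi(V,-E)).$$
Thus $\langle f(gV),gE\rangle=\langle f(V),E\rangle=\langle gf(V),gE\rangle$, which is equivariance. If the $\rho_b$ are $\Lambda/2$-Lipschitz, each of the $N$ entries of $f$ is $66N^{5/2}\Lambda$-Lipschitz. So $f$ is $66N^3\Lambda$-Lipschitz.

Conversely, let $f$ be continuous and equivariant. The function $\frac12f(V)_{1b}$ is invariant under the stabilizer of $E_{1b}$. By Proposition 4 and Lemma 2, it equals $\rho_b(\Phi(V,E_{1b}))$ for a continuous $\rho_b$. If $f$ is $\Lambda$-Lipschitz, we can take $\rho_b$ to be $\Lambda/2$-Lipschitz. For $E=gE_{1b}$,
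$$\rho_b(\Phi(V,E))=\rho_b(\Phi(g^{-1}V,E_{1b}))=\tfrac12\langle f(V),E\rangle .$$
Subtracting the cases $E=E_{ib}$ and $E=-E_{ib}$ gives (3). ∎

## D Characterization of Basis and Permutation Equivariant Functions

We use the following known inequalities for $X,X'\in\mathbb R^{n\times d}$ (see Balan and Dock, 2022):
$$\min_{Q\in O(d)}\|X-X'Q\|\le\|R(X)-R(X')\|\le\sqrt2\,\|X-X'\|.\tag{6}$$
The second is the inequality of Araki and Yamagami (1981). For the first, the squared minimum is $\|X\|^2+\|X'\|^2-2\|X^\top X'\|_*$, and the nuclear norm satisfies $\|X^\top X'\|_*=\|R(X)R(X')\|_*\ge\operatorname{tr}(R(X)R(X'))$.

### D.1 Stable Clustering

Let $X\in\mathbb R^{p\times d}$. In each column, a nonempty set of rows spans an interval. The *gap* between two sets of rows is the largest, over all columns, of the distance between their intervals. For a partition $\Pi$ of the rows, let $\mathrm{sep}(\Pi)$ be the least gap between distinct classes, with value $\infty$ if there is one class.

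Gaps do not decrease on passing to subsets. Hence, for $t\ge0$, the partitions with $\mathrm{sep}(\Pi)>t$ are closed under common refinement. Let $\Pi_t(X)$ be the finest of them. It coarsens as $t$ grows. Put $\tau_l(X)=\max\{\mathrm{sep}(\Pi):|\Pi|>l\}$ for $1\le l<p$, and $\tau_p(X)=0$. Then
$$|\Pi_t(X)|\le l\iff t\ge\tau_l(X).$$
In particular, if $\Pi_t$ has $l$ classes, then $\tau_l\le t$ and $\Pi_t=\Pi_{\tau_l}$.

When $d=1$, the classes are ordered along the line. Let $\mathrm{ord}_t(X)\in[p]^p$ assign to each entry the rank of its class.

**Lemma 4.** *(a) Within a class of $\Pi_t(X)$, entries of the same column differ by at most $pt$. All the partitions $\Pi_t(X)$ and numbers $\tau_l(X)$ are computable in $\mathrm{poly}(p,d)$ operations.*

*(b) If $\|X-X'\|_\infty\le\epsilon$, then $|\tau_l(X)-\tau_l(X')|\le2\epsilon$. Outside a set of $t$ of measure at most $4p\epsilon$, we have $\Pi_t(X)=\Pi_t(X')$, and also $\mathrm{ord}_t(X)=\mathrm{ord}_t(X')$ when $d=1$.*

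*Proof.* (a) Start from singletons, and repeatedly merge two classes whose gap is at most $t$. The partition always refines $\Pi_t$, so the process ends at $\Pi_t$. By induction, a class $C$ spans an interval of length at most $(|C|-1)t$ in each column. To list all the partitions and thresholds, start at $t=0$ and repeatedly advance $t$ to $\mathrm{sep}(\Pi_t)$.

(b) Each $\mathrm{sep}(\Pi)$ changes by at most $2\epsilon$, which gives the first claim. Let $t>0$ be more than $2\epsilon$ away from every $\tau_l(X)$, including $\tau_p=0$. Then $\Pi_{t-2\epsilon}(X)$ refines $\Pi_t(X')$, which refines $\Pi_{t+2\epsilon}(X)$. The outer two partitions have equally many classes, so all three equal $\Pi_t(X)$. When $d=1$, the gaps between classes exceed $2\epsilon$, so their order is unchanged. ∎

### D.2 Rounding at Two Scales

Let $M$ be a positive semidefinite $n\times n$ matrix. For a partition $\Pi$, let $\mathrm{avg}_\Pi(M)$ replace each row by the mean of its class. For $t>0$, define
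$$Y_t(M)=R\big(\mathrm{avg}_{\Pi_t(M)}(M)\big),\qquad L_t(M)=\mathrm{ord}_{t/(2n^4)}\big(Y_t(M)\big).$$
In the second formula, $Y_t(M)$ is treated as a list of $n^2$ numbers. So $L_t(M)$ is a symmetric matrix with entries in $[n^2]$. Both maps commute with conjugation by permutations.

Write $Y=Y_t(M)$, $L=L_t(M)$ and $\eta=t/(2n^2)$. We record three properties.

**(P1)** Entries of $Y$ with equal labels in $L$ differ by at most $\eta$. This is Lemma 4(a).

**(P2)** Rows of $Y$ in the same class of $\Pi_t(M)$ are equal, while rows in different classes differ by more than $t/n$ in some column. Indeed, the rows of $Y$ have the same Gram matrix as the averaged rows of $M$. The means of distinct classes are more than $t$ apart in Euclidean norm.

**(P3)** If $\Pi_t(M)$ has $l$ classes, then $\|Y-M\|\le2n^2\tau_l(M)$. Indeed, averaging moves each entry by at most $n\tau_l(M)$, and we apply (6) with $R(M)=M$.

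The matrix $L$ need not have low rank. The next lemma identifies what it retains. For a symmetric matrix $L$, call two indices *twins* if their rows are equal, and let $\bar L$ be the induced matrix on twin classes. A tuple of columns is *distinguishing* if any two rows that agree on it are equal.

**Lemma 5.** *Suppose $\operatorname{rank}M\le m$, where $1\le m\le n$. Then the twin classes of $L$ are the classes of $\Pi_t(M)$, some $m$-tuple of columns is distinguishing, and the automorphism group of $\bar L$ has height at most $m$.*

*Proof.* A finite family of vectors of rank at most $m$ has a subfamily of at most $m$ vectors that expresses every member with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume from the family and use Cramer's rule. Note also that $\operatorname{rank}Y\le m$ and $(m+1)\eta\le t/n$.

Choose such a subfamily of the columns of $Y$. If two rows of $L$ agree on these columns, then by (P1) the corresponding rows of $Y$ differ by at most $m\eta$ in every column. By (P2), they lie in the same class. Conversely, rows in the same class are equal in $Y$, and hence in $L$. This proves the first two claims.

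Let $\bar Y$ be the matrix induced by $Y$ on the classes. By (P1), every automorphism $h$ of $\bar L$ satisfies
$$|\bar Y_{hC,hC'}-\bar Y_{C,C'}|\le\eta\qquad\text{for all classes }C,C'.$$
Given a set $S$ of classes, choose a subfamily $J\subseteq S$ as above for the rows of $\bar Y$ indexed by $S$. Suppose $h$ fixes $J$ pointwise, and let $C\in S$. Expanding row $C$ in the rows of $J$ gives, for every $C'$,
$$|\bar Y_{C,hC'}-\bar Y_{C,C'}|\le\sum_{B\in J}|\bar Y_{hB,hC'}-\bar Y_{B,C'}|\le m\eta .$$
Therefore $|\bar Y_{hC,hC'}-\bar Y_{C,hC'}|\le(m+1)\eta\le t/n$ for every $C'$. By (P2), $hC=C$. ∎

**Lemma 6.** *Tuples $(L_1,\dots,L_r)$ of symmetric $n\times n$ matrices with entries in $[n^2]$ have a canonical form under $S_n$ with the following property. It is computed in time $n^{2m}\mathrm{poly}(n,r)$ whenever every $L_a$ has a distinguishing $m$-tuple and every $\mathrm{Aut}(\bar L_a)$ has height at most $m$.*

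*Proof.* Fix $a$, and enumerate the distinguishing tuples $J$ of the least possible positive length. Each one numbers the $c_a$ twin classes, by the lexicographic order of the rows restricted to $J$. This gives a map $\nu_J:[n]\to[c_a]$ and a matrix $B_J$ with
$$L_a(i,j)=B_J(\nu_J(i),\nu_J(j)).$$
Let $B_a$ be the lexicographically least $B_J$, and put $H_a=\mathrm{Aut}(B_a)$. Choose a tuple $J$ attaining $B_a$, and put $\nu_a=\nu_J$.

The numberings that attain $B_a$ are exactly the maps $h\nu_a$ with $h\in H_a$. Any such numbering has the same fibers as $\nu_a$ and gives the same matrix, so it has this form. Conversely, given $h$, choose $J'$ with $h\nu_a(J')=\nu_a(J)$. Then
$$L_a(i,J')=B_a(h\nu_a(i),\nu_a(J)).$$
The rows $B_a(u,\nu_a(J))$ increase strictly with $u$. So $J'$ is distinguishing, $\nu_{J'}=h\nu_a$ and $B_{J'}=B_a$. Thus the enumeration also lists $H_a$.

Apply Lemma 3 to the multiset of words $(\nu_1(i),\dots,\nu_r(i))$, for $i\in[n]$. Sort the resulting words as $w_1,\dots,w_n$, and output the matrices $\big(B_a(w_{i,a},w_{j,a})\big)_{i,j}$. This tuple lies in the orbit of the input.

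Relabeling the nodes or changing the choices of $\nu_a$ leaves $B_a$ and $H_a$ unchanged. It moves the multiset only within its $\prod_aH_a$-orbit. So the output is constant on $S_n$-orbits. The time bound follows from Lemma 3 with $c\le n$. ∎

### D.3 Proof of Proposition 5

For $\mathbf M=(M_1,\dots,M_r)$, put $L_t(\mathbf M)=(L_t(M_a))_a$. Each block has at most $n$ partitions, and for each partition $\mathrm{ord}$ takes at most $n^2$ successive values. So $(0,\infty)$ splits into at most $rn^3$ intervals on which $L_t(\mathbf M)$ is constant. For large $t$, every $Y_t(M_a)$ is a constant matrix, and all labels equal one.

Let $\sigma(\mathbf M)$ list, for each $a$, the sorted entries of $M_a$ and the numbers $\tau_1(M_a),\dots,\tau_n(M_a)$. With $s=rn^3$, $\ell=rn^2$ and the canonical form of Lemma 6, define
$$\Psi(\mathbf M)=14n^2\sqrt r\,\Big(\sigma(\mathbf M),\ \ \mathrm{sk}\big(t\mapsto\mathrm{can}(L_t(\mathbf M))\big)\Big).$$
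This map is invariant. Its dimension is $O(n^{10}r^4)$, since $q=O(n^5r^2)$. Lemmas 4–6 give the operation count.

**Upper bound.** Let $\epsilon_a=\|M_a-M'_a\|$ and $\epsilon=(\sum_a\epsilon_a^2)^{1/2}$. By Lemma 4(b), $\|\sigma(\mathbf M)-\sigma(\mathbf M')\|\le3\sqrt n\,\epsilon$. Also, the partitions of block $a$ differ on a set of $t$ of measure at most $4n\epsilon_a$.

Fix one of the at most $n$ partitions $\Pi$ that occur for $M_a$. Averaging is a contraction, so (6) gives
$$\|R(\mathrm{avg}_\Pi M_a)-R(\mathrm{avg}_\Pi M'_a)\|_\infty\le\sqrt2\,\epsilon_a.$$
By Lemma 4(b) with $p=n^2$, the labels of these two matrices differ on a set of $t$ of measure at most $2n^4\cdot4n^2\cdot\sqrt2\,\epsilon_a$.

Thus $L_t(M_a)\ne L_t(M'_a)$ on a set of measure at most $(4n+8\sqrt2n^7)\epsilon_a\le16n^7\epsilon_a$. Summing over $a$ gives at most $16n^7\sqrt r\,\epsilon$. By Lemma 1(a),
$$\|\Psi(\mathbf M)-\Psi(\mathbf M')\|\le14n^2\sqrt r\,\big(3\sqrt n+64n^{17/2}r\big)\epsilon\le10^3n^{11}r^2\epsilon .$$
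By invariance, $\epsilon$ may be replaced by the orbit distance.

**Lower bound.** Let $T>\|\Psi(\mathbf M)-\Psi(\mathbf M')\|/(14n^2\sqrt r)$. Then the vectors $\sigma$ are less than $T$ apart, and so are the sketches. By Lemma 1(b), after permuting $\mathbf M'$ we have $L_t(\mathbf M)=L_{t'}(\mathbf M')$ for some $t\le T$ and $t'>0$.

Fix a block, drop its index, and put $Y=Y_t(M)$ and $Y'=Y_{t'}(M')$. By Lemma 5 with $m=n$, the common label matrix determines the partition. Let this partition have $l$ classes. Then $\tau_l(M)\le T$, and comparing the vectors $\sigma$ gives $\tau_l(M')\le2T$. By (P3),
$$\|Y-M\|+\|Y'-M'\|\le6n^2T.$$
The sorted entries of $M$ and $M'$ are at most $T$ apart, so
$$\|\mathrm{sort}(Y)-\mathrm{sort}(Y')\|\le(6n^2+1)T.$$

Each label occupies the same positions in the two sorted lists. Choose a bijection $\pi$ with $Y'_e=\mathrm{sort}(Y')_{\pi(e)}$. Then $\mathrm{sort}(Y)_{\pi(e)}$ is an entry of $Y$ with the same label as $e$, so by (P1) it is within $\eta=t/(2n^2)$ of $Y_e$. Hence
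$$\|Y-Y'\|\le(6n^2+1)T+n\eta\le(6n^2+2)T.$$
It follows that $\|M-M'\|\le(12n^2+2)T\le14n^2T$.

The same permutation serves all blocks, so the orbit distance is at most $14n^2\sqrt r\,T$. Letting $T$ decrease to its infimum completes the proof. ∎

### D.4 Proof of Theorem 2

All $r+2$ arguments of $\Psi$ have rank at most $m$, which gives the cost. Let $G=S_n\times\prod_aO(m_a)$ act on triples $(V,e_ie_i^\top,e_je_j^\top)$. By (6) and Proposition 5, the map sending a triple to $\Psi_{ij}(V)$ satisfies the hypotheses of Lemma 2. This holds both for arbitrary $V$ and for orthonormal $V$.

**(a)** The matrix $W_a(V)$ is continuous in $V$, and $W_a(PVQ)=PW_a(V)P^\top$. Hence $f(PVQ)=Pf(V)Q$. This also proves one direction of (b) and of (c).

**(b)** Let $p$ be an equivariant polynomial. Regard a variable $z\in\mathbb R^{m_a}$ as an extra row of $V_a$. The inner product of $z$ with row $i$ of $p(V)_a$ is a polynomial invariant under $\prod_bO(m_b)$.

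The first fundamental theorem (Weyl, 1939) states that polynomial invariants of vectors under an orthogonal group are polynomials in their inner products. Apply it to each factor, and extract the part that is linear in $z$. This gives $p(V)_a=\widetilde W_a(V)V_a$, where the entries of $\widetilde W_a$ are basis invariant polynomials. Put
$$W_a(V)=\frac1{n!}\sum_PP^\top\widetilde W_a(PV)P .$$
Permutation equivariance of $p$ gives $W_a(V)V_a=p(V)_a$. Moreover, $W_a(V)_{ij}$ is a continuous $G$-invariant function of the triple. Lemma 2 provides $\rho_a$.

**(c)** Let $f$ be continuous and equivariant on orthonormal inputs, and put $W_a(V)=f(V)_aV_a^\top$. Then $W_a(V)V_a=f(V)_a$, and $W_a(V)_{ij}$ is again a continuous invariant of the triple. Lemma 2 gives (4).

Suppose $f$ is $\Lambda$-Lipschitz. Negating block $a$ shows that $\|f(V)_a\|\le\Lambda\|V_a\|\le\sqrt m\,\Lambda$. The rows of $V_a$ have norm at most one. So $W_a(V)_{ij}$ is bounded by $\sqrt m\,\Lambda$, and for fixed $(i,j)$ it is $(1+\sqrt m)\Lambda$-Lipschitz in $V$. Triples with different $(i,j)$ are more than one apart. The invariant is therefore $2\sqrt m\,\Lambda$-Lipschitz on triples, and Lemma 2 gives the same constant for $\rho_a$. ∎

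## E Architecture Universality and Graph Representations

### E.1 Proof of Proposition 6

Continuity and equivariance follow from Theorems 1 and 2. On a compact set of inputs, $V$ is bounded and the features range over a compact set. There, ReLU MLPs approximate any continuous $\rho$ uniformly. So the networks approximate every function of the form (3) or (4). By Theorem 1, this settles the sign case.

For the basis case, enlarge the compact set to its orbit under the group. Approximate the target uniformly by a polynomial, and average that polynomial equivariantly over the group. The result is an equivariant polynomial with no larger error. By Theorem 2(b), it has the form (4). ∎

### E.2 Proof of Proposition 2

Let $w(x)=\max(0,1-|x|/\gamma)$. For $a\in[n]$, define
$$h_a^A(x)=x\cdot\frac{w(x-\lambda_a)}{\max\big(1,\sum_bw(x-\lambda_b)\big)},\qquad M_a(A)=h^A_a(A).$$
The matrices $M_a(A)$ are positive semidefinite, have rank at most $m_\gamma(A)$, and satisfy $M_a(PAP^\top)=PM_a(A)P^\top$. At each eigenvalue of $A$, the sum in the denominator is at least one. Hence $\sum_aM_a(A)=A$, and
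$$\|A-B\|\le\sqrt n\,\|\mathbf M(A)-\mathbf M(B)\|.$$

The fraction in $h_a^A$ lies in $[0,1]$. It changes by at most $(n+1)\epsilon/\gamma$ when each $x-\lambda_b$ changes by at most $\epsilon$. Thus $h_a^A$ is $(3n/\gamma)$-Lipschitz on $[0,1]$. By Weyl's inequality $|\lambda_b(A)-\lambda_b(B)|\le\|A-B\|$, we also have $|h_a^A-h_a^B|\le(2n/\gamma)\|A-B\|$ on $[0,1]$.

For orthonormal eigenbases $(u_i)$ of $A$ and $(u'_j)$ of $B$, and any function $h$,
$$\|h(A)-h(B)\|^2=\sum_{i,j}\big(h(\lambda_i(A))-h(\lambda_j(B))\big)^2\langle u_i,u_j'\rangle^2 .$$
So $\|h(A)-h(B)\|\le\mathrm{Lip}(h)\|A-B\|$, and therefore
$$\|M_a(A)-M_a(B)\|\le\|h_a^A(A)-h_a^A(B)\|+\|h_a^A(B)-h_a^B(B)\|\le\frac{5n^{3/2}}\gamma\|A-B\|.$$

Apply both bounds with $PBP^\top$ in place of $B$, and minimize over $P$. By Proposition 5 with $r=n$, the map $A\mapsto\sqrt n\,\Psi(\mathbf M(A))$ embeds the orbits with distortion $5000\,n^{16}/\gamma$, in the stated dimension and number of operations. ∎
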